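# Coefficient-to-Basis Prediction: Learning Linear Programs with Unknown Constraints in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to predict the solution of a linear program with unknown constraints from the solutions of earlier instances. Existing guarantees scale with the number of edges or vertices of the feasible polytope, which can be exponential in the dimension $D$. We give a predictor that combines a learned linear basis with a semidefinite coefficient map and never identifies a constraint. For any program with $m$ unknown constraints, it needs $D^{O(\log(m/\delta)/\sqrt\varepsilon)}$ rounds and time, up to polynomial factors in the input length. All but a $\delta$ fraction of its predictions then reach the optimal value, to any prescribed precision, and violate no constraint by more than an $\varepsilon$ fraction of its range. This holds for adversarial sequences, involves no condition number, and extends to semidefinite constraints. If each slack takes at most $k$ values, the predictor is exact after $D^{O(k)}$ mistakes, even when the objective is also unknown. Under the conjectured security of local pseudorandom generators, both exponents are optimal, the first up to its logarithmic factor, and exact prediction in polynomial time is impossible in general.

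## 1 Introduction

Many decisions in economics, planning and control solve an optimization problem that the observer knows only in part. The observer would like to use past decisions to predict the next one, or to produce an equally good one.

When the feasible region is known and the objective is hidden, efficient algorithms are available. They come from learning with revealed preferences (Balcan et al., 2014) and from online inverse optimization (Bärmann et al., 2017; Gollapudi et al., 2021).

Hidden constraints are less well understood. Jabbari et al. (2016) introduced a model in which a known objective is maximized over an unknown polytope, intersected with a known halfspace that changes in each round. Under precision and non-degeneracy conditions, their mistake bound and running time are polynomial in the number of *edges* of the polytope. Lindner et al. (2024) optimize over the convex hull of past demonstrations, and their sample bound depends on the number of *vertices*. Both numbers are exponential in $D$ already for a cube. Kim et al. (2023) learn constraints through a no-regret game and control the expected cost of a mixture policy. For linear constraints this controls the average decision, while individual decisions may be far from feasible.

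These results leave open whether such programs can be predicted efficiently in high dimensions. The question is computational, since the halving algorithm makes polynomially many mistakes in exponential time.

Our predictor resembles the Coefficient-to-Basis Network of Zhang et al. (2025). That network splits an operator into a nonlinear coefficient map and a learned linear basis. The coefficients are linear functionals of the output and do not depend on its discretization, so a new task requires only a new linear layer. We use its terminology for a similar split. A basis of past solutions gives coefficients in which every hidden constraint is well conditioned. A barrier for each such constraint is then a linear functional of one shared moment vector, so all constraints can be controlled together. An unknown objective adds a single linear layer.

We prove three results.

- **Approximate prediction for all programs.** Quasi-polynomial time suffices to match the optimal value while nearly satisfying all constraints. Polynomial time suffices to make the average violation of each constraint smaller than any fixed constant. To our knowledge, these are the first guarantees for individual predictions that avoid an exponential dependence on dimension.
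- **Exact prediction for few slack values.** With $k$ values per slack, the complexity is $D^{O(k)}$, however many constraints there are.
- **Lower bounds.** Under pseudorandomness assumptions, exponents of order $1/\sqrt\varepsilon$ and $k$ are necessary. In particular, general programs cannot be predicted exactly in polynomial time.

Several tools come from earlier work. The basis is a barycentric spanner (Awerbuch and Kleinberg, 2004), and the moment relaxation is that of Lasserre (2001). Klivans and Servedio (2008) used Chebyshev polynomials to classify intersections of halfspaces from positive and negative examples. Here we see no negative examples and must optimize over the learned set. Our asymmetric update is in the spirit of apple tasting (Helmbold et al., 2000), and it penalizes the learner's own decisions as in Kim et al. (2023). The certificate for finitely many slack values is due to Gouveia et al. (2010). Ge et al. (2019) also linearize polynomial identities satisfied by hidden functionals of a vector label. Our reduction follows Daniely and Vardi (2021), with a quadratic lifting as in Tiegel (2024).

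Section 2 collects definitions and Section 3 describes the predictor. Section 4 states the guarantees, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

**Notations:** We write $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The set of real symmetric $m\times m$ matrices is $\mathbb S^m$. A polynomial is identified with its vector of coefficients.

## 2 Preliminary

**Definition 1 (Moment vectors).** Fix integers $s,r\ge1$. For $\mu=(\mu_\nu)_{\nu\in\mathbb N^s,\,|\nu|\le2r}$ and a polynomial $p$ in $s$ variables of degree at most $2r$, let $\langle p,\mu\rangle=\sum_\nu p_\nu\mu_\nu$. Define
$$\mathcal M=\{\mu:\ \mu_0=1,\ \|\mu\|_\infty\le4^r,\ \langle h^2,\mu\rangle\ge0\text{ whenever }\deg h\le r\}.$$
We write $\pi(\mu)\in\mathbb R^s$ for the entries of degree one.

A moment vector has at most $(s+1)^{2r}$ entries. For $\alpha\in[-2,2]^s$, the vector $\mu(\alpha)=(\alpha^\nu)_\nu$ belongs to $\mathcal M$ and satisfies $\langle p,\mu(\alpha)\rangle=p(\alpha)$.

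**Definition 2 (Violation).** An affine map $S:\mathbb R^D\to\mathbb S^m$ is a *normalized constraint of size $m$* for points $y_1,\dots,y_n$ if $0\preceq S(y_t)\preceq I$ for every $t$. Its violation at $y$ is
$$\operatorname{viol}_S(y)=\big(-\lambda_{\min}(S(y))\big)_+.$$

For linear constraints $\langle a_j,y\rangle\le\beta_j$, let $w_j>0$ be any upper bound on the observed slacks $\beta_j-\langle a_j,y_t\rangle$. Take $S(y)$ diagonal with entries $(\beta_j-\langle a_j,y\rangle)/w_j$. Then
$$\operatorname{viol}_S(y)\le\varepsilon\iff\langle a_j,y\rangle\le\beta_j+\varepsilon w_j\ \text{ for all }j.$$

We denote the Chebyshev polynomial of degree $r$ by $T_r$. On $[-1,1]$ it satisfies $|T_r|\le1$ and $|T_r'|\le r^2$. Moreover $T_r(1)=1$, $T_r'(1)=r^2$ and $T_r(\cosh x)=\cosh(rx)$. The function $T_r^2$ is convex and increasing on $[1,\infty)$. Since $\cosh\sqrt\varepsilon\le1+\varepsilon$ for $\varepsilon\in[0,1]$, it follows that
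$$T_r(u)^2\ge2r^2(u-1)\quad(u\ge1),\qquad T_r(1+\varepsilon)^2\ge\tfrac14e^{2r\sqrt\varepsilon}\quad(0\le\varepsilon\le1).\tag{1}$$

## 3 Coefficient-to-basis prediction for unknown constraints

In round $t=1,\dots,n$, the learner receives an objective $c_t\in\mathbb Q^D$ and a rational polyhedron $\mathcal N_t$ of known constraints. It predicts $\hat y_t$ and then sees a label $y_t\in\mathcal N_t$. The sequence may be chosen adaptively.

In the motivating case, $y_t$ maximizes $\langle c_t,\cdot\rangle$ over $\mathcal P\cap\mathcal N_t$ for a fixed unknown polyhedron $\mathcal P$. In the model of Jabbari et al. (2016), $c_t$ is constant and $\mathcal N_t$ is a halfspace.

**Assumption 1.** The learner knows $n$ and integers $\rho\le D+1$ and $b\ge1$ with the following properties. The vectors $(1,y_t)$ span a space of dimension at most $\rho$ and have norm at most $2^b$. The entries of each $y_t$ are rational, with a common denominator at most $2^b$.

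One may always take $\rho=D+1$. Vertex solutions of rational programs satisfy the assumption with $b$ polynomial in the encoding length.

### 3.1 Architecture

**Basis layer.** The learner stores past labels $y^{(1)},\dots,y^{(s)}$ such that the matrix $V$ with columns $(1,y^{(i)})$ has full column rank. Initially $V$ is empty. Set
$$f_{basis}(\alpha)=\sum_{i=1}^s\alpha_iy^{(i)}.$$
Round $t$ is *represented* if $(1,y_t)=V\alpha_t$ for some $\alpha_t\in[-2,2]^s$. Otherwise the learner changes $V$:

- If $(1,y_t)$ is outside the range of $V$, it is appended as a new column.
- If $(1,y_t)=V\alpha$ with some $|\alpha_i|>2$, it replaces one such column $i$.

A *phase* is a maximal run of rounds that use the same $V$. The coefficients $\alpha_t$ are unaffected by an injective affine change of the output coordinates.

**Coefficient map.** The learner also holds a convex piecewise linear penalty $\varphi\ge0$ on moment vectors. Fix a rational tolerance $\eta\in(0,1]$ and let
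$$\mathcal C_t=\{\alpha\in[-2,2]^s:\ V\alpha\in\{1\}\times\mathcal N_t\}.$$
The coefficient map returns an approximate minimizer $(\hat\mu_t,\hat\alpha_t)\in\mathcal M\times\mathcal C_t$ of
$$-\langle c_t,f_{basis}(\alpha)\rangle+\lambda_t\big(\varphi(\mu)+\|\alpha-\pi(\mu)\|_1\big).\tag{2}$$
Here $\lambda_t=2(1+\Delta_t)/\eta$ and $\Delta_t=4\sum_i|\langle c_t,y^{(i)}\rangle|$. Lemma 2 specifies the accuracy. The prediction is
$$\hat y_t=f_{basis}(\hat\alpha_t).$$
If $\mathcal C_t$ is empty, the round cannot be represented and the prediction is arbitrary.

A round is *covered* if it is represented and $\varphi(\mu(\alpha_t))=0$. The learner can check this after seeing $y_t$.

### 3.2 Training the penalty

**Rule A (general constraints).** Put
$$K=3\rho^2b,\qquad R=(2\rho+2)^{2r},\qquad\gamma=KR^2/n.$$
The penalty is $\varphi(\mu)=(\langle F,\mu\rangle-2)_+$, where the polynomial $F$ is reset to $0$ at the start of each phase. In a represented round, update
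$$F\leftarrow\begin{cases}F+\gamma\hat\mu_t&\text{if the round is covered},\\ F-R^{-2}\mu(\alpha_t)&\text{otherwise}.\end{cases}\tag{3}$$
The learner is never told whether its prediction was feasible. Rule A treats each prediction as weak evidence of infeasibility, and each excluded label as strong evidence of feasibility.

**Rule B (few slack values).** The penalty is $\varphi(\mu)=\|\operatorname{Proj}_{\mathcal L^\perp}\mu\|_1$. Here $\mathcal L$ is the span of the vectors $\mu(\alpha_t)$ from the earlier rounds of the current phase.

### 3.3 Fine-tuning on an unknown objective

Suppose the learner sees only a context $x_t\in\mathbb Q^d$, and the objective is $Wx_t$ for an unknown matrix $W$. It then feeds $c_t=\widehat Wx_t$ to (2), where $\widehat W$ is a trainable linear layer. The guarantees for the penalty hold for every choice of the vectors $c_t$. Hence a change of objective requires retraining only $\widehat W$.

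## 4 Upper and lower bounds

### 4.1 Approximate prediction

The first theorem needs no structure beyond Assumption 1. The labels do not even have to be optimal.

**Theorem 1.** Let $r\ge1$ and $0<\eta\le r^{-2}$, and suppose Assumption 1 holds. With Rule A, there is a set $\mathcal E$ of at most
$$E=27\rho^2b\,(2\rho+2)^{8r}$$
rounds such that the following hold.

(i) For every $t\notin\mathcal E$, we have $\hat y_t\in\mathcal N_t$ and $\langle c_t,\hat y_t\rangle\ge\langle c_t,y_t\rangle-\eta$.

(ii) For every $m$, every normalized constraint $S$ of size $m$ for the labels, and every $\varepsilon\in[\eta,1]$,
$$\frac1n\,\#\{t\notin\mathcal E:\operatorname{viol}_S(\hat y_t)>\varepsilon\}\le16m\,e^{-2r\sqrt\varepsilon},\qquad\frac1n\sum_{t\notin\mathcal E}\operatorname{viol}_S(\hat y_t)\le\frac{2m}{r^2}.$$

The learner is deterministic. Its time per round is polynomial in $(2\rho)^r$, $D$, $b$, $\log n$, $\log(1/\eta)$ and the encoding length of $(c_t,\mathcal N_t)$.

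Appendix A.1 contains the proof. The number of exceptional rounds does not grow with $n$, and it depends on the intrinsic dimension $\rho$ rather than on $D$. Taking $m=1$ and $r=\lceil\sqrt{2/\varepsilon}\rceil$ makes the average violation of every valid linear inequality at most $\varepsilon$, at cost $(2\rho)^{O(1/\sqrt\varepsilon)}$. Violations are nonnegative, so they cannot cancel across rounds.

A slightly larger degree controls all constraints in the same round.

**Corollary 1.** Suppose Assumption 1 holds and $y_t$ maximizes $\langle c_t,y\rangle$ subject to $y\in\mathcal N_t$ and $S(y)\succeq0$, where $S$ is an unknown normalized constraint of size $m$. Let $\varepsilon,\delta\in(0,1)$, $r=\lceil\ln(32m/\delta)/(2\sqrt\varepsilon)\rceil$ and $\eta\le\min\{\varepsilon,r^{-2}\}$. If
$$n\ge2E/\delta=b\,(2\rho)^{O(\log(2m/\delta)/\sqrt\varepsilon)},$$
then in all but $\delta n$ rounds the prediction lies in $\mathcal N_t$, has violation at most $\varepsilon$, and has value at least the optimum minus $\eta$.

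An unknown objective can be matched on average.

**Corollary 2.** In the setting of Section 3.3, suppose Assumption 1 holds and $\|x_t\|,\|y_t\|\le1$. The layer $\widehat W$ can be trained, with overhead polynomial in $n$ and the input length, so that Theorem 1(ii) holds and
$$\sum_{t\notin\mathcal E}\langle Wx_t,y_t-\hat y_t\rangle\le4\rho\|W\|\sqrt n.$$

Both corollaries are derived in Appendix A.2.

### 4.2 Exact prediction

**Assumption 2.** There are an unknown polyhedron $\mathcal P=\{y:\langle a_j,y\rangle\le\beta_j,\ j\le m\}$ and an unknown matrix $W$ such that $y_t$ is the unique maximizer of $\langle Wx_t,\cdot\rangle$ over $\mathcal P\cap\mathcal N_t$. The matrix $W$, each $x_t$, and each inequality of $\mathcal P$ and $\mathcal N_t$ have encoding length at most $b$.

**Assumption 3.** For a known integer $k$ and each $j$, the slack $\beta_j-\langle a_j,y_t\rangle$ takes at most $k$ distinct values as $t$ varies.

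The values themselves are unknown and may differ between constraints.

**Theorem 2.** Under Assumptions 1–3, a deterministic learner based on Rule B predicts $y_t$ exactly in all but
$$6\rho^2b\,(\rho+1)^{2k}+\operatorname{poly}(d,D,b)$$
rounds. Its time per round is polynomial in $(2\rho)^k$, $d$, $D$, $b$ and the encoding length of $\mathcal N_t$. If $W$ changes at announced times, each change adds only $\operatorname{poly}(d,D,b)$ mistakes.

Appendix A.3 contains the proof. Neither bound depends on $m$, and the cost of adapting to a new objective does not depend on $k$.

### 4.3 Computational lower bounds

Let $g:\{0,1\}^q\to\{0,1\}$ be a predicate. Draw $z\in\{0,1\}^N$ uniformly. Draw $\lfloor N^\sigma\rfloor$ independent uniform $q$-tuples $e_t$ of distinct indices from $\{1,\dots,N\}$. We call $g$ *$\sigma$-pseudorandom* if no randomized polynomial-time algorithm distinguishes $(e_t,g(z_{e_t}))_t$ from the same tuples paired with independent uniform bits, with advantage at least $1/3$ for all large $N$. This is the generator of Goldreich (2000).

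**Assumption 4.**

(a) For every $\sigma>1$, some predicate is $\sigma$-pseudorandom.

(b) There is $\kappa>0$ such that, for all large even $q$, the predicate
$$z_1\oplus\dots\oplus z_{q/2}\oplus\operatorname{MAJ}(z_{q/2+1},\dots,z_q)$$
is $\kappa q$-pseudorandom.

Part (a) is the assumption used by Daniely and Vardi (2021). Part (b) is its quantitative form for the XOR–MAJ candidate of Applebaum and Lovett (2016).

**Theorem 3.** Consider randomized learners that meet their guarantee with probability at least $2/3$. The following hold even when the objective is fixed and known.

(i) Under Assumption 4(a), no learner predicts exactly with time per round and number of mistakes both polynomial in $D$, $m$ and the encoding length. This is so even when each $\mathcal N_t$ is one halfspace.

(ii) Under Assumption 4(b), for every sufficiently large fixed $k$, no polynomial-time learner makes at most $D^{\kappa k/8}$ mistakes on all instances satisfying Assumptions 1–3 with $m,b=O(D)$.

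(iii) Under Assumption 4(b), for every sufficiently small fixed $\varepsilon$, no polynomial-time learner achieves the conclusion of Corollary 1 for all $n\ge D^{\kappa/(8\sqrt\varepsilon)}$. This is so even with $\delta=1/4$, objective tolerance $1/3$, $b=O(\log(1/\varepsilon))$ and $m\le1/\varepsilon$ linear constraints.

Appendix A.4 contains the proof. Part (ii) matches Theorem 2 up to a constant in the exponent. On the instances of part (iii), Corollary 1 has exponent $O(\log(1/\varepsilon)/\sqrt\varepsilon)$, so it is optimal up to the logarithm.

## 5 Examples

**Hidden resource limits.** An agent maximizes a known utility under a changing budget and $m=\operatorname{poly}(D)$ hidden linear constraints. For fixed $\varepsilon$ and $\delta$, Corollary 1 replaces the dependence on the number of edges by $D^{O(\log D)}$, at the price of approximate feasibility.

**Constrained control.** Let $y_t$ be the occupancy measure of a demonstrated policy and $\mathcal N_t$ the occupancy polytope of a known Markov decision process. Theorem 1 produces policies that match the demonstrator's reward and nearly respect all hidden linear safety constraints. Unlike the convex hull method, it allows small violations and a small fraction of failures.

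**Combinatorial decisions in unknown coordinates.** Cubes, Birkhoff polytopes, order polytopes and stable set polytopes of perfect graphs have two slack values per facet at their vertices. So do their images under injective affine maps. With $\mathcal N_t=\mathbb R^D$, Theorem 2 predicts their unique optima in polynomial time, without knowing the polytope, the map or the objective.

## 6 Conclusion

Programs with unknown constraints cannot be predicted exactly in polynomial time, if local pseudorandom generators exist. They can be predicted approximately in quasi-polynomial time, and exactly in polynomial time when slacks take boundedly many values. Our lower bounds are conditional and use degenerate programs, so they do not address exact prediction in general position. We also do not know whether the factor $\log m$ in Corollary 1 is necessary for fixed $\varepsilon$.

# Appendix

## A Proofs of the main results

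### A.1 Proof of Theorem 1

We use three lemmas, whose proofs are in Appendix B.

**Lemma 1.** The matrix $V$ changes at most $K=3\rho^2b$ times.

**Lemma 2.** If $\mathcal C_t\neq\emptyset$, one can compute $(\hat\mu_t,\hat\alpha_t)\in\mathcal M\times\mathcal C_t$ such that, whenever round $t$ is covered,
$$\langle c_t,\hat y_t\rangle\ge\langle c_t,y_t\rangle-\eta,\qquad\varphi(\hat\mu_t)+\|\hat\alpha_t-\pi(\hat\mu_t)\|_1\le\eta.\tag{4}$$
The time is polynomial in $(2\rho)^r$, $\log(1/\eta)$ and the encoding length of $(V,\varphi,c_t,\mathcal N_t)$. The entries of $\hat\mu_t$ are dyadic, of length polynomial in $(2\rho)^r$, $\log(1/\eta)$ and $\log(2+\operatorname{Lip}\varphi)$.

**Lemma 3.** Let $A_1,\dots,A_s\in\mathbb S^m$ have operator norm at most $1$, where $s\le\rho$. Put
$$A(\alpha)=\sum_i\alpha_iA_i,\qquad F^*(\alpha)=\frac1m\operatorname{tr}\big(T_r(A(\alpha))^2\big).$$
Then $\|F^*\|\le R$, and $\langle F^*,\mu\rangle\ge0$ for every $\mu\in\mathcal M$. If moreover $u=\lambda_{\max}(A(\pi(\mu)))\ge1$, then $m\langle F^*,\mu\rangle\ge T_r(u)^2$.

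Note that $E=9KR^4$. If $n<KR^4$, let $\mathcal E$ contain all rounds. Otherwise $\gamma\le R^{-2}$, and we let $\mathcal E$ be the set of rounds that are not covered. Part (i) then follows from (4) and $\hat\alpha_t\in\mathcal C_t$.

**The comparison polynomial.** Fix a normalized constraint $S$. At least one exists, namely $S\equiv0$. In a phase with nonempty $V$, apply Lemma 3 with $A_i=I-2S(y^{(i)})$. Since $S$ is affine,
$$A(\alpha)=I-2S(f_{basis}(\alpha))\quad\text{whenever }\sum_i\alpha_i=1.\tag{5}$$
In a represented round, $A(\alpha_t)$ therefore has its spectrum in $[-1,1]$, and so $F^*(\alpha_t)\le1$. The polynomial $F^*$ is used only in the analysis.

**Bounding the potential.** Every $\mu\in\mathcal M$ satisfies $\|\mu\|\le4^r(\rho+1)^r\le R$. Consider $\|F-F^*\|^2$, which is at most $R^2$ at the start of the phase.

In a represented round that is not covered, $F(\alpha_t)>2$. By (3), the potential changes by
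$$-2R^{-2}\big(F(\alpha_t)-F^*(\alpha_t)\big)+R^{-4}\|\mu(\alpha_t)\|^2\le-R^{-2}.$$
In a covered round, (4) gives $\langle F,\hat\mu_t\rangle\le3$. Write $z_t=\langle F^*,\hat\mu_t\rangle\ge0$. The potential changes by
$$2\gamma\big(\langle F,\hat\mu_t\rangle-z_t\big)+\gamma^2\|\hat\mu_t\|^2\le7\gamma-2\gamma z_t.$$

Let $n_1$ count the rounds of the first kind. By Lemma 1, at most $K$ phases have nonempty $V$. Summing over them gives
$$\frac{n_1}{R^2}+2\gamma\sum_{t\notin\mathcal E}z_t\le KR^2+7\gamma n=8KR^2=8\gamma n.$$
Hence $|\mathcal E|\le K+n_1\le9KR^4$, and
$$\sum_{t\notin\mathcal E}z_t\le4n.\tag{6}$$

**Bounding the violations.** For $t\notin\mathcal E$, put $u_t=\lambda_{\max}(A(\pi(\hat\mu_t)))$. By (4), the matrices $A(\hat\alpha_t)$ and $A(\pi(\hat\mu_t))$ differ by at most $\eta$ in operator norm. Together with (5), this gives
$$2\operatorname{viol}_S(\hat y_t)\le(u_t-1)_++\eta.$$
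If the violation exceeds $\varepsilon\ge\eta$, then $u_t>1+\varepsilon$. Lemma 3 and (1) then give $z_t\ge e^{2r\sqrt\varepsilon}/(4m)$. By (6), this happens in at most $16mn\,e^{-2r\sqrt\varepsilon}$ rounds.

Lemma 3 and (1) also give $(u_t-1)_+\le mz_t/(2r^2)$. Therefore
$$\sum_{t\notin\mathcal E}\operatorname{viol}_S(\hat y_t)\le\frac{mn}{r^2}+\frac{\eta n}{2}\le\frac{2mn}{r^2}.$$

**Running time.** By (3), $\|F\|\le KR^3+n$ throughout. Thus all $\hat\mu_t$ lie on one dyadic grid of polynomial precision. The vector $F$ is $\gamma$ times a sum of such vectors, minus at most $8KR^4$ terms $R^{-2}\mu(\alpha_t)$. Its encoding length stays polynomial in the stated parameters, and Lemma 2 gives the time bound. ∎

### A.2 Proofs of Corollaries 1 and 2

In Corollary 1, $|\mathcal E|\le\delta n/2$. The choice of $r$ gives $16me^{-2r\sqrt\varepsilon}\le\delta/2$, so the claim follows from Theorem 1.

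For Corollary 2, start with $\widehat W=0$. Let $c_t$ be $\widehat Wx_t$ rounded to a fixed grid, with Euclidean error at most $1/(6\rho)$. In each covered round, add $G_t=(y_t-\hat y_t)x_t^\top$ to $\widehat W$.

Since $\|\hat y_t\|\le2\rho$, we have $\|G_t\|\le\|y_t-\hat y_t\|\le3\rho$. By (4), $\langle\widehat W,G_t\rangle\le\eta+1/2\le3/2$. Each update therefore increases $\|\widehat W\|^2$ by at most $3+9\rho^2\le16\rho^2$. Hence
$$\sum_{t\notin\mathcal E}\langle Wx_t,y_t-\hat y_t\rangle=\Big\langle W,\sum_{t\notin\mathcal E}G_t\Big\rangle\le4\rho\|W\|\sqrt n.\qquad∎$$

### A.3 Proof of Theorem 2

Use Rule B with $r=k$. The tolerance $\eta$ is chosen below. The final prediction rounds each entry of $\hat y_t$ to the nearest fraction with denominator at most $2^b$, using continued fractions. It equals $y_t$ whenever $\|\hat y_t-y_t\|_\infty<2^{-2b-1}$.

**Rounds that are not covered.** A represented round that is not covered increases $\dim\mathcal L$. This happens at most $(\rho+1)^{2k}$ times per phase. By Lemma 1, at most $K+K(\rho+1)^{2k}\le6\rho^2b(\rho+1)^{2k}$ rounds are not covered.

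**Feasibility in covered rounds.** Fix a constraint $j$ and a phase. Put
$$\theta_i=\beta_j-\langle a_j,y^{(i)}\rangle,\qquad\ell(\alpha)=\sum_i\theta_i\alpha_i.$$
When $\sum_i\alpha_i=1$, the value $\ell(\alpha)$ is the slack at $f_{basis}(\alpha)$. Let $Z\subset[0,\infty)$ be the set of slack values at the labels. Let $h$ be the polynomial of degree less than $|Z|\le k$ with $h(z)=\sqrt z$ on $Z$.

The polynomial $p=\ell-h(\ell)^2$ has degree at most $2k$ and vanishes at every $\alpha_t$ of the phase. Hence $p\perp\mathcal L$.

The elements of $Z$ are rationals of length $\operatorname{poly}(D,b)$. By Lagrange's formula, $\|p\|+\|\theta\|_\infty\le H'$ for a number $H'=2^{\operatorname{poly}(k,D,b)}\ge1$ that the learner can compute. In a covered round, $\langle h(\ell)^2,\hat\mu_t\rangle\ge0$ and (4) give
$$\ell(\pi(\hat\mu_t))=\langle\ell,\hat\mu_t\rangle\ge\langle p,\hat\mu_t\rangle=\langle p,\operatorname{Proj}_{\mathcal L^\perp}\hat\mu_t\rangle\ge-\|p\|\eta.$$
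Using (4) again to pass from $\pi(\hat\mu_t)$ to $\hat\alpha_t$, we obtain
$$\langle a_j,\hat y_t\rangle\le\beta_j+H'\eta\quad\text{for all }j.\tag{7}$$

**Mistakes in covered rounds.** We use Hoffman's bound in the following form (Schrijver, 1986, Theorem 10.5). Suppose the inverse of every nonsingular submatrix of $M$ has entries at most $\Lambda$ in absolute value. If $My\le v$ is feasible in $\mathbb R^D$ and $My'\le v+\xi\mathbf 1$, then some feasible point is within $D\Lambda\xi$ of $y'$ in the sup norm.

Apply this to the inequalities of $\mathcal P$ and $\mathcal N_t$, together with $\langle Wx_t,y\rangle\ge\langle Wx_t,y_t\rangle$. The only solution of this system is $y_t$. By Cramer's rule, a computable $H=2^{\operatorname{poly}(d,D,b)}$ bounds $D\Lambda$, independently of the number of rows. Enlarge $H$ so that it also bounds $\|W\|$ and $\|G_t\|$, where $G_t=(y_t-\hat y_t)x_t^\top$. Set
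$$\xi=\frac{2^{-2b-2}}{H},\qquad\eta=\frac{\xi}{4H'}.$$

If $\langle W,G_t\rangle\le\xi$ in a covered round, then (7) and Hoffman's bound give $\|\hat y_t-y_t\|_\infty\le2^{-2b-2}$. The final prediction is then correct. So a mistake in a covered round implies $\langle W,G_t\rangle>\xi$, whereas (4) gives $\langle\widehat W,G_t\rangle\le\xi/4$. Consequently,
$$\langle W'-\widehat W,G_t\rangle>\xi/2\quad\text{whenever }\|W'-W\|\le\xi/(4H).\tag{8}$$

**Training the linear layer.** Let $\widehat W$ be the current centre of the central-cut ellipsoid method, started from the ball of radius $H+1$. After each mistake in a covered round, cut with $\{W':\langle W'-\widehat W,G_t\rangle\ge0\}$.

This method can be run with centres of polynomial length. If every cut retains a fixed ball, the number of cuts is polynomial in the dimension and in the logarithm of the ratio of the two radii (Grötschel et al., 1988, Theorem 3.2.1). By (8), there are at most $\operatorname{poly}(d,D,b)$ cuts.

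Lemma 2 gives the time bound. When $W$ changes, only the ellipsoid is restarted. ∎

### A.4 Proof of Theorem 3

**Construction.** Partition $\{1,\dots,q\}$ into blocks $I_1,\dots,I_B$ such that $g$ depends only on the vector $w$ of Hamming weights of the blocks. Write $g=G(w)$. Singleton blocks work for every predicate, and two blocks of size $q/2$ work for XOR–MAJ.

The variables are a scalar $\tau$ and matrices $X^{ij}\in\mathbb R^{N\times N}$ for $i,j\le q$. Thus $D=q^2N^2+1$. The objective is to maximize $\tau$. For each $a\in\prod_l\{0,\dots,|I_l|\}$, impose the hidden linear constraint
$$\tau\le G(a)+Q_a(X),\qquad Q_a(X)=\sum_{l=1}^B\sum_{i,j\in I_l}\sum_{u,v=1}^NX^{ij}_{uv}\Big(z_u-\frac{a_l}{|I_l|}\Big)\Big(z_v-\frac{a_l}{|I_l|}\Big).\tag{9}$$

For a tuple $e=(e(1),\dots,e(q))$, let $X_e^{ij}$ have a $1$ in position $(e(i),e(j))$ and zeros elsewhere. If $w$ is the weight vector of $z_e$, then
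$$Q_a(X_e)=\sum_l(w_l-a_l)^2.$$
This is $0$ for $a=w$ and an integer in $[1,q^2]$ otherwise. Since $G$ takes values in $\{0,1\}$, the largest $\tau$ allowed at $X=X_e$ is $G(w)=g(z_e)$.

**The distinguisher.** Given $n=\lfloor N^\sigma\rfloor$ pairs $(e_t,\zeta_t)$, present in round $t$ a known constraint that forces $X=X_{e_t}$, as specified below. Round the predicted $\tau$ to a bit, and then reveal the label $(X_{e_t},\zeta_t)$. If the learner exceeds its time bound or fails to answer, use the bit $0$. Accept if at least $3n/4$ bits were guessed correctly.

For uniform bits, the number of correct guesses is binomial with parameter $1/2$, so the acceptance probability tends to zero. For pseudorandom bits, the labels are the unique optima of the programs. A learner that is then right in $3n/4$ rounds with probability $2/3$ therefore contradicts $\sigma$-pseudorandomness.

**Parts (i) and (ii).** Use singleton blocks. Let $\mathcal P$ be given by (9), by $0\le\tau\le1$, and by the requirement that each $X^{ij}$ has nonnegative entries summing to one. Within $\mathcal P$, the single halfspace
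$$\mathcal N_t=\{\langle X_{e_t},X\rangle\ge q^2\}$$
forces $X=X_{e_t}$. For fixed $q$, the number of constraints and the length of each are $O(N^2)$.

A polynomial mistake bound is thus $O(N^C)$ with an exponent $C$ independent of $q$. Choose $\sigma>\max\{C,1\}$ and a predicate from Assumption 4(a). The learner makes $o(n)$ mistakes, which proves (i).

For (ii), $Q_a(X_e)$ is a Hamming distance, so the slacks of (9) at the labels lie in $\{0,\dots,q+1\}$. All other slacks lie in $\{0,1\}$. Take the largest even $q\le k-2$ and $\sigma=\kappa q$. For large $k$ we have $q\ge k/2$, and so
$$D^{\kappa k/8}=O(N^{\kappa k/4})=o(n).$$

**Part (iii).** Take the largest even $q$ with $3(q^2+1)\le1/\varepsilon$, and let $\sigma=\kappa q$. Use two blocks and $\mathcal N_t=\{X=X_{e_t}\}$. The only hidden constraints are the $m=(q/2+1)^2\le1/\varepsilon$ inequalities (9). The labels are $0/1$ vectors with at most $q^2+1$ ones, so $b=O(\log q)$.

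The slacks at the labels lie in $[0,q^2+1]$, and we normalize them by $q^2+1$. For a prediction in $\mathcal N_t$ with violation at most $\varepsilon$, the constraint $a=w$ gives $\hat\tau\le g(z_{e_t})+1/3$. The objective guarantee gives $\hat\tau\ge g(z_{e_t})-1/3$. Rounding therefore recovers the bit.

For small $\varepsilon$ we have $q\ge1/(2\sqrt\varepsilon)$. Hence $n\ge D^{\kappa/(8\sqrt\varepsilon)}$ for large $N$, and the distinguisher applies. ∎

## B Proofs of the lemmas

**Proof of Lemma 1.** A column is appended at most $\rho$ times. While $V$ has $s$ columns, consider $\sqrt{\det(V^\top V)}$. By Hadamard's inequality it is at most $2^{sb}$. Clearing the denominator of each column gives an integer matrix of full column rank, so it is at least $2^{-sb}$.

Replacing column $i$ by $V\alpha$ multiplies this quantity by $|\alpha_i|>2$. Hence there are at most $2sb$ replacements at size $s$. The total number of changes is at most $\rho+\rho(\rho+1)b\le3\rho^2b$. ∎

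**Proof of Lemma 2.** We use the following fact. A convex function can be minimized to additive accuracy $\epsilon$ over a convex body with a membership oracle and known inner and outer balls, in time polynomial in the input length and $\log(1/\epsilon)$ (Grötschel et al., 1988, Theorem 4.3.13). The nearly feasible output becomes feasible after a small step toward the centre of the inner ball.

Membership in $\mathcal M$ is decided by testing a rational matrix for positive semidefiniteness. The moments of the uniform distribution on $[-1,1]^s$ give a positive definite rational moment matrix. Hence, within the hyperplane $\mu_0=1$, the set $\mathcal M$ contains a ball of radius $2^{-\operatorname{poly}((2\rho)^r)}$ around them. Linear programming finds the affine hull of $\mathcal C_t$ and a ball in its relative interior. We can therefore minimize (2) to accuracy $\eta/2$. Call the result $(\mu,\hat\alpha_t)$.

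In a covered round, $(\mu(\alpha_t),\alpha_t)$ is feasible and has value $-\langle c_t,y_t\rangle$. Thus
$$\lambda_t\big(\varphi(\mu)+\|\hat\alpha_t-\pi(\mu)\|_1\big)\le\langle c_t,\hat y_t-y_t\rangle+\eta/2\le\Delta_t+1.$$
The left side is nonnegative, which gives the first inequality in (4). The choice of $\lambda_t$ shows that the bracket is at most $\eta/2$.

Finally, move $\mu$ slightly toward the centre of the inner ball of $\mathcal M$, and round it to a dyadic point $\hat\mu_t\in\mathcal M$. The precision stated in the lemma suffices to change the bracket by at most $\eta/2$. ∎

**Proof of Lemma 3.** For a matrix polynomial, let $|\cdot|_1$ be the sum of the operator norms of its coefficients. This norm is submultiplicative, and $|A|_1\le\rho$. The recurrence $T_{j+1}(A)=2AT_j(A)-T_{j-1}(A)$ gives $|T_r(A)|_1\le(2\rho+1)^r$. The normalized trace is bounded by the operator norm, so $\|F^*\|\le(2\rho+1)^{2r}\le R$.

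For any orthonormal basis $v_1,\dots,v_m$,
$$mF^*(\alpha)=\sum_{i=1}^m\|T_r(A(\alpha))v_i\|^2.\tag{10}$$
This is a sum of squares of polynomials of degree at most $r$. Hence $\langle F^*,\mu\rangle\ge0$.

Now let $u\ge1$, and let $L$ be the tangent line to $T_r^2$ at $u$. We claim that $L\le T_r^2$ on $\mathbb R$. On $[1,\infty)$ this follows from convexity. In particular $L(1)\le1$, and the slope of $L$ is at least $2r^2$. So for $x\le1$,
$$L(x)\le1-2r^2(1-x).$$
On $[-1,1]$ the right side is at most $T_r(x)^2$, because $|(T_r^2)'|\le2r^2$ there. For $x<-1$ it is negative. This proves the claim.

A nonnegative univariate polynomial is a sum of two squares, so $T_r^2-L=h_1^2+h_2^2$ with $\deg h_i\le r$. Choose $v_1$ to be a top unit eigenvector of $A(\pi(\mu))$. Then
$$\|T_r(A(\alpha))v_1\|^2=L\big(v_1^\top A(\alpha)v_1\big)+\|h_1(A(\alpha))v_1\|^2+\|h_2(A(\alpha))v_1\|^2.$$
Pair both sides with $\mu$. The first term on the right is affine in $\alpha$ and gives $L(u)=T_r(u)^2$. The other two terms are nonnegative, as are the remaining terms in (10). Therefore $m\langle F^*,\mu\rangle\ge T_r(u)^2$. ∎
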